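\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sos}{\le_{\mathrm{sos}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}

\title{Private Robust Estimation by Rejection Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

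\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Kothari, Manurangsi and
Velingker: the mean, covariance and higher moments of a certifiably subgaussian
distribution can be estimated in polynomial time, in affine-invariant norms, with
$(\eps,\delta)$-differential privacy and despite a constant fraction of outliers.

Our algorithm turns disjoint parts of the data into Gaussian densities and performs
one step of rejection sampling from a softened minimum of these densities. It is
private because replacing one entry of a list shifts its order statistics by at most
one place. We never bound the worst-case sensitivity of an estimate or the privacy
loss of Gaussian noise. The proof also lowers the exponent of the dimension in the
sample size from $4k$ to $3k$, where $2k$ is the order of the certified moment, and
gives errors that do not depend on $\eps$ or $\delta$.
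\end{abstract}

\section{Introduction}

We study how to estimate the low-order moments of a distribution on $\R^d$ when two
things are required at once. The estimate must be \emph{robust}: it should stay
accurate after an adversary replaces a constant fraction of the sample. It must also
be \emph{differentially private}~\cite{DMNS06}: on every input, its distribution
should barely depend on any one point.

Efficient robust estimators in high dimension go back to~\cite{DKK16,LRV16}. Kothari
and Steurer~\cite{KS17} obtained them for the moments of all certifiably subgaussian
distributions, with the error in each direction scaled to the variance in that
direction. On the side of privacy, Karwa and Vadhan~\cite{KV18} handled unbounded
parameters in one dimension, while the first efficient covariance estimators in high
dimension needed a bound on the condition number~\cite{KLSU19}.

Kothari, Manurangsi and Velingker~\cite{KMV22} achieved both requirements with no such
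bound. They make the sum-of-squares relaxation of~\cite{KS17} stable on worst-case
inputs. This takes a strongly convex potential, a privately selected outlier rate and a
private test of the resulting weights. They then bound the privacy loss of Gaussian
noise whose shape depends on the data.

\paragraph{This work}
We prove their main theorem without any of these steps. The whole privacy argument is
Lemma~\ref{lem:sampler}, a statement about arbitrary probability densities that
mentions no moments, norms or Gaussians. The geometry of the problem enters only in the
utility analysis. There the data are well behaved, and a second-moment calculation is
enough.

\subsection{Our Results}

Datasets are multisets of $n$ points. Two datasets are \emph{adjacent} if they share at
least $n-1$ points.

\begin{definition}[Strong Contamination Model]
A dataset $X$ \emph{represents} a distribution $\cD$ if either (i) $X$ is an i.i.d.\
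sample from $\cD$, or (ii) $X$ is fixed and $\cD$ is the uniform distribution on $X$.
An \emph{$\eta$-corruption} of $X$ is a dataset $Y$, chosen with full knowledge of $X$,
that shares at least $(1-\eta)n$ points with $X$.
\end{definition}

Certifiable subgaussianity is recalled in Definition~\ref{def:subg}. Throughout,
$\eps>0$, $0<\delta<1$ and $L=1+\ln(2/\delta)/\eps$. The notation $\widetilde O$ hides
absolute constants and logarithmic factors in $d$ and $L$.

\begin{theorem}\label{thm:main}
Fix $C_0>0$ and integers $2\le \ell\le k$, and let $C=C_0+1$. There is an $\eta_0>0$
such that for all $0<\eta\le\eta_0$ and all $\eps,\delta$ there is an algorithm as
follows. It takes a dataset $Y\subseteq\Q^d$ of size
\[
n\ \ge\ n_0=\widetilde O\big(k^3L^3(d+1)^{2k+\ell}/\eta^2\big)
\]
and runs in time $(Bn)^{O(1)}$, where $B$ bounds the bit complexity of the entries and
parameters. It either rejects or outputs rational estimates $\hat\mu$, $\hat\Sigma$ and
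$\hat M^{(t)}$ for $t\le\ell$.
\begin{enumerate}
\item \textbf{Privacy:} The algorithm is $(\eps,\delta)$-differentially private.
\item \textbf{Utility:} Let $\cD$ be $2k$-certifiably $C_0$-subgaussian, with mean
$\mu_*$, covariance $\Sigma_*\succeq 2^{-\poly(d)}I$ and moment tensors
$M_*^{(t)}=\E_{\cD}\,x^{\otimes t}$. Let $Y$ be an $\eta$-corruption of a dataset that
represents $\cD$, and put $\alpha_t=100\,(Ck)^{t/2}\eta^{1-t/2k}$. With probability at
least $9/10$ the algorithm does not reject and, for all $u\in\R^d$ and all even
$t\le\ell$,
\begin{gather*}
|\ip{\hat\mu-\mu_*,u}|\le\alpha_1\sqrt{u^\top\Sigma_*u},\qquad
(1-\alpha_2)\Sigma_*\preceq\hat\Sigma\preceq(1+\alpha_2)\Sigma_*,\\
|\ip{\hat M^{(t)}-M_*^{(t)},u^{\otimes t}}|\le\alpha_t\,\ip{M_*^{(t)},u^{\otimes t}}.
\end{gather*}
\end{enumerate}
\end{theorem}

\paragraph{Discussion}
Take $\ell=k$. Case (i) gives the main theorem of~\cite{KMV22} (Theorem 1.2 in the
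December 2021 version), and case (ii) gives its form for a fixed set (Theorem 4.1
there). Those theorems cover the even proper divisors $t$ of $2k$, all of which are at
most $k$. Their sample bound, which is defined for $k\ge2$, is at least
$\bar C^{4k}k^{4k+6}d^{4k}/\eta^2$ for a parameter $\bar C\ge\max\{C,L\}$. Their proof
yields the errors $O((\bar Ck)^{t/2})\eta^{1-t/2k}$. Theorem~\ref{thm:main} is at least
as strong in each respect.

The statements in~\cite{KMV22} show other prefactors for the covariance and the higher
moments than the proof does, apparently by misprint. As $C_0$ and $k$ are fixed, this
affects only constants. For their main theorem even the constants can be matched. It
assumes certifiable subgaussianity of every order, so we may apply
Theorem~\ref{thm:main} with $(k+1,k)$ in place of $(k,\ell)$. The errors gain a factor
$\eta^{t/(2k(k+1))}$ and so are at most $\eta^{1-t/2k}$, with prefactor $1$, once
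$\eta_0$ is small. The sample size stays within theirs because
$(d+1)^{3k+2}\le(kd)^{4k}$. We do not treat the further results of~\cite{KMV22} on
Frobenius error, which use stronger assumptions.

\subsection{Related Work}

We know of no other written proof of the full theorem. The closest alternative is the
framework of Ashtiani and Liaw~\cite{AL22}, who apply it to Gaussians, and the similar
FriendlyCore framework~\cite{TCK22}. Like us, they start from
subsample-and-aggregate~\cite{NRS07}. The privacy proof in~\cite{AL22} has three parts:
a private test that the estimates agree, a worst-case sensitivity bound for a reweighted
average in a semimetric on matrices, and a privacy analysis of covariance-shaped noise.
An extension to higher moments would need these parts for tensors.
Lemma~\ref{lem:sampler} replaces all three. For Gaussians, far better sample bounds than
ours are known through stabilized relaxations~\cite{AKT23} and the sum-of-squares
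exponential mechanism~\cite{HKMN23}.

\paragraph{Sources of the ideas}
It is known that closeness in total variation can be converted into privacy, by
correlated sampling followed by private selection~\cite{GKM21,BGH23,KKMV23}. The works
\cite{CCL23,AAB26} use correlated sampling to aggregate distributions computed on
disjoint parts of the data. Our sampler is a direct substitute for this conversion that
needs one sample and one evaluation of each density. Rejection sampling from a mixture
centered at the estimates appears in~\cite{EMN22} for Euclidean balls. Sampling from a
minimum of densities appears in~\cite{VKB23}, and our exponential discount imitates
smooth sensitivity~\cite{NRS07}.

Averaging over subsamples is a form of bagging~\cite{Bre96}. Noise shaped by the
estimated covariance comes from~\cite{BGS21,KMV22,AL22}. The non-private guarantee of
Section~\ref{sec:filter} is essentially that of~\cite{KS17}. We prove it by the
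filtering method~\cite{DKK16,DK23}, which was applied to certifiably hypercontractive
fourth moments in~\cite{ZJS20}. Our contribution is the particular sampler, and the
observation that together with averaging it removes the need for worst-case stability.

\section{Technical Overview}

\paragraph{Sampling from what the parts agree on}
Split the data into $m=\widetilde O(L)$ groups, and let group $j$ propose a density
$p_j$ on the space of answers. We would like to output $z$ with density $\min_jp_j(z)$
and reject with the remaining probability. This is not private, since one group can
bring the minimum to zero. So we allow the $s$ smallest values to be ignored at the
price of a factor $e^{-\Theta(\eps s)}$. The result is private for any densities at all.
If the densities are close in total variation, it is nearly a sample from $p_1$.

\paragraph{Making the parts agree}
We take $p_j$ to be a Gaussian centered at a robust estimate and shaped by the estimated
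second moment. Robustness alone makes two estimates agree only up to their error, and
noise that covers this gap would be too large by a factor $\poly(d)$. We therefore
shuffle the data and let each group average the estimates from $r$ blocks. The adversary
can bias these averages, but the shuffle gives every group the same bias. The
differences between groups shrink as $1/\sqrt r$, so a polynomial $r$ suffices.

\paragraph{One estimate for all moments}
We replace each point $x$ by $(1,x)$. The mean and covariance can then be read off from
uncentered moments, so all orders are handled alike and nothing needs to be centered.

\section{Preliminaries}\label{sec:prelim}

The facts in this section are standard. Appendix~\ref{app:facts} gives their short
proofs.

\subsection{Tensors and Sums of Squares}

For a tensor $T$ of order $t$ on $\R^D$, let $\norm T$ be the maximum of
$\ip{T,v_1\otimes\dots\otimes v_t}$ over unit vectors $v_i$. For vectors and matrices
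this is the Euclidean norm and the operator norm. Fixing all indices of $T$ but one
leaves a vector of length at most $\norm T$, so
\begin{equation}\label{eq:frob}
\norm T^2\le\norm T_F^2\le D^{t-1}\norm T^2 .
\end{equation}
For forms $f,g$ in a vector variable $v$, write $f\sos g$ if $g-f$ is a sum of squares.
This order is preserved by sums and expectations. A \emph{pseudo-expectation} is a
linear functional $\pE$ on forms of degree $2k$ that is nonnegative on squares.
Evaluation at a point is an example.

\begin{definition}[Certifiable Subgaussianity]\label{def:subg}
A distribution with mean $\mu$ and covariance $\Sigma$ is \emph{$2k$-certifiably
$C_0$-subgaussian} if $\E\ip{x-\mu,v}^{2k}\sos(C_0k)^k(v^\top\Sigma v)^k$.
\end{definition}

\begin{fact}\label{fact:sos}
(a) If $0\sos f\sos g$, then $f^k\sos g^k$.
(b) If $T$ has order $2k$, then $\ip{T,v^{\otimes 2k}}\sos\norm T_F\norm v^{2k}$.
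(c) A nonnegative form in two variables is a sum of squares.
\end{fact}

\subsection{Probability}

\begin{fact}[H\"older]\label{fact:holder}
Suppose $\E\ip{x,v}^{2k}\le A\norm v^{2k}$ for all $v$, and the event $F$ has
probability at most $\gamma$. Then
$\norm{\E\,\mathbf 1_Fx^{\otimes t}}\le A^{t/2k}\gamma^{1-t/2k}$ for $1\le t\le k$.
\end{fact}

\begin{fact}[Hoeffding]\label{fact:hoeffding}
Let $\xi_1,\dots,\xi_b$ be vectors of Euclidean length at most $1$, drawn i.i.d.\ or
uniformly without replacement from a finite population. Their average is within distance
$\gamma$ of $\E\xi_1$, except with probability at most $2e^{-b\gamma^2/32}$.
\end{fact}

\begin{fact}[Gaussians]\label{fact:gauss}
(a) If $\Gamma,\Gamma'\succeq I/2$, then
\[
\dtv\big(\cN(\theta,\Gamma),\cN(\theta',\Gamma')\big)^2
\le\norm{\theta-\theta'}_2^2+\norm{\Gamma-\Gamma'}_F^2 .
\]
(b) A centered Gaussian tensor $g$ of order $t\le k$ on $\R^D$ with covariance
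$\preceq2I$ has $\norm g\le10k\sqrt D$, except with probability at most $e^{-4k^2D}$.
\end{fact}

\subsection{Differential Privacy}

An algorithm $\mathcal M$ is \emph{$(\eps,\delta)$-differentially private} (DP) if
$\Pr[\mathcal M(Y)\in G]\le e^\eps\Pr[\mathcal M(Y')\in G]+\delta$ for all adjacent
$Y,Y'$ and all events $G$. Post-processing the output preserves this property.

\section{Differentially Private Robust Moment Estimation}

We first prove a statement about uncentered moments. Arithmetic and sampling are exact
in this section, and Appendix~\ref{app:bits} deals with finite precision.

\begin{theorem}\label{thm:tech}
Let $K\ge1$, $D\ge2$ and $2\le\ell\le k$. Put $\beta_t=K^t\eta^{1-t/2k}$ and suppose that
$\beta_2\le1/(100k)$. Algorithm~\ref{alg:main} takes
$n\ge n_0=\widetilde O(k^3L^3D^{2k+\ell}/\eta^2)$ points in $\Q^D$ and has the following
properties.
\begin{enumerate}
\item \textbf{Privacy:} It is $(\eps,\delta)$-DP.
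\item \textbf{Utility:} Let $\cD$ have moment tensors $T_*^{(t)}=\E_\cD\,x^{\otimes t}$,
with $S_*=T_*^{(2)}\succ0$ and
\begin{equation}\label{eq:hyper}
\E_\cD\ip{x,v}^{2k}\sos K^{2k}(v^\top S_*v)^k .
\end{equation}
If the input $Y$ is an $\eta$-corruption of a dataset $X$ that represents $\cD$, then
with probability at least $0.95$ the algorithm outputs tensors such that
\begin{equation}\label{eq:goal}
|\ip{\hat T^{(t)}-T_*^{(t)},v^{\otimes t}}|\le50\beta_t\,(v^\top S_*v)^{t/2}
\qquad\text{for all $v\in\R^D$ and $1\le t\le\ell$.}
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{A Non-Private Robust Moment Estimation Algorithm}\label{sec:filter}

\begin{mdframed}
\begin{algorithm}[Filter]\label{alg:filter}\mbox{}
\begin{description}
\item[Given:] Points $y_1,\dots,y_b\in\Q^D$.
\item[Output:] Tensors $T^{(1)},\dots,T^{(\ell)}$ with $T^{(2)}\succ0$.
\item[Operation:] Repeat the following round.
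\begin{enumerate}
\item Let $S=\frac1b\sum_iy_iy_i^\top$. If $S$ is singular, return the default output
$T^{(2)}=I$ and $T^{(t)}=0$ for $t\ne2$.
\item Among pseudo-expectations with $\pE(v^\top Sv)^k=1$, find one that maximizes the
average of the scores $\tau_i=\pE\ip{y_i,v}^{2k}$, up to additive error $1$.
\item If $\frac1b\sum_i\tau_i\le16K^{2k}$, return $T^{(t)}=\frac1b\sum_iy_i^{\otimes t}$
for $t\le\ell$. Otherwise pick $i$ with probability proportional to $\tau_i$ and set
$y_i=0$.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

A zero point has score zero, so no index is picked twice and the filter always stops.

For the utility analysis we change coordinates so that $S_*=I$. This is harmless. Under
$y\mapsto Ay$ and $v\mapsto A^{-\top}v$ the scores are unchanged, so a run of the filter
becomes a valid run on the transformed points. Any output other than the default becomes
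$A^{\otimes t}T^{(t)}$.

\begin{lemma}[Accuracy on a Random Block]\label{lem:filter}
Assume the utility hypotheses of Theorem~\ref{thm:tech}, with $S_*=I$. Run the filter on
$b\ge1/\eta$ points of $Y$ drawn uniformly without replacement. Except with probability
at most $(4k+5)\exp(-b\eta^2/(32D^{2k}))$, its output is not the default and satisfies
\begin{equation}\label{eq:accurate}
\norm{T^{(t)}-T_*^{(t)}}\le40\beta_t\qquad\text{for all }t\le\ell .
\end{equation}
\end{lemma}

\begin{proof}
\emph{The block is close to a good set.}
Index $Y$ so that it differs from $X$ in at most $\eta n$ positions, and let
$x_1,\dots,x_b$ be the points of $X$ at the sampled positions. They are drawn from $\cD$,
either i.i.d.\ or without replacement. Let $R=K\sqrt D\,\eta^{-1/2k}$, and write $x'=x$
if $\norm x\le R$ and $x'=0$ otherwise. Applying \eqref{eq:hyper} to the coordinate
vectors and using convexity gives $\E\norm x^{2k}\le D^kK^{2k}$. Hence
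$\Pr[x'\ne x]\le\eta$.

Apply Fact~\ref{fact:hoeffding} with $\gamma=\eta D^{-k}\le\eta/4$ to the indicators of
$y_i\ne x_i$, to the indicators of $x_i'\ne x_i$, and to the tensors
$(x_i'/R)^{\otimes t}$ for each $t\le2k$. Assume that all $2k+2$ conclusions hold. Then
at most $3\eta b$ indices have $y_i\ne x_i'$, and we call these indices \emph{bad}. Also,
for $t\le2k$,
\[
\Big\lVert\frac1b\sum_i(x_i')^{\otimes t}-\E\,(x')^{\otimes t}\Big\rVert_F
\le R^t\gamma\le\beta_t .
\]
For $t\le k$, Fact~\ref{fact:holder} gives
$\norm{\E(x')^{\otimes t}-T_*^{(t)}}\le\beta_t$. For $t=2k$, use
Fact~\ref{fact:sos}(b), $\beta_{2k}=K^{2k}$ and $\E\ip{x',v}^{2k}\sos\E\ip{x,v}^{2k}$. We
obtain
\begin{equation}\label{eq:good}
\Big\lVert\frac1b\sum_i(x_i')^{\otimes t}-T_*^{(t)}\Big\rVert\le2\beta_t\quad(t\le k),
\qquad\quad
\frac1b\sum_i\ip{x_i',v}^{2k}\sos2K^{2k}\norm v^{2k}.
\end{equation}

\emph{The filter stops early.}
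Consider any of the first $J=\lceil6\eta b\rceil\le7\eta b$ rounds. Let $F$ be the set of
indices at which the current $y_i$ differs from $x_i'$, so $|F|\le10\eta b$. By
\eqref{eq:good} and Fact~\ref{fact:holder},
$\norm{\frac1b\sum_{i\in F}(x_i')^{\otimes t}}\le10\beta_t$. Therefore
\begin{equation}\label{eq:common}
\Big\lVert\frac1b\sum_{i\notin F}y_i^{\otimes t}-T_*^{(t)}\Big\rVert\le12\beta_t
\qquad(t\le k).
\end{equation}
In particular $S\succeq(1-12\beta_2)I\succeq2^{-1/k}I$. So the default is not returned,
and $\pE\norm v^{2k}\le2$ by Fact~\ref{fact:sos}(a). If $i$ is not bad, then $y_i$ is
$x_i'$ or $0$. By \eqref{eq:good}, these indices contribute at most $4K^{2k}$ to
$\frac1b\sum_i\tau_i$. Thus a round that does not stop picks a bad index with conditional
probability at least $3/4$. There are at most $J/2$ bad indices. The probability of not
stopping within $J$ rounds is therefore at most
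$\Pr[\mathrm{Bin}(J,3/4)\le J/2]\le e^{-J/8}$. Adding this to the $2k+2$ failure
probabilities above gives at most the stated bound.

\emph{The output is accurate.}
Suppose the filter stops within $J$ rounds. Evaluation at any $v$ with $v^\top Sv=1$ is
feasible in Step 2. Hence, for all $v$,
\[
\frac1b\sum_i\ip{y_i,v}^{2k}\le17K^{2k}(v^\top Sv)^k\le17K^{2k}\norm S^k\norm v^{2k}.
\]
Bounding the indices in $F$ by Fact~\ref{fact:holder} and the others by
\eqref{eq:common} gives
\[
\norm{T^{(t)}-T_*^{(t)}}\le\big(12+17\norm S^{t/2}\big)\beta_t .
\]
For $t=2$ this implies $\norm S\le(1+12\beta_2)/(1-17\beta_2)\le2^{1/k}$. So
$\norm S^{t/2}\le\sqrt2$, and \eqref{eq:accurate} follows.
\end{proof}

\subsection{Private Robust Moment Estimation}

Let $\rho=e^{-\eps/100}$, and choose an integer $m=O(L\log(2L))$ such that
\begin{equation}\label{eq:m}
m\rho^{m-1}\le\delta/2 .
\end{equation}
Any $m$ with $m-1\ge100L\log_2(2m)$ will do.

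\begin{mdframed}
\begin{algorithm}[Sampler]\label{alg:sampler}\mbox{}
\begin{description}
\item[Given:] Probability densities $p_1,\dots,p_m$ on a common space.
\item[Output:] A point $z$, or ``reject.''
\item[Operation:]\mbox{}
\begin{enumerate}
\item Draw $z$ from the mixture $\bar p=\frac1m\sum_jp_j$.
\item Sort the values $p_j(z)$ as $p_{(0)}(z)\le\dots\le p_{(m-1)}(z)$, and let
\[
q(z)=\max_{0\le s\le m-1}\rho^s\,p_{(s)}(z).
\]
\item Output $z$ with probability $0.99\,q(z)/\bar p(z)$. Otherwise reject.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

Lemma~\ref{lem:sampler} will show that $q\le\bar p$, so Step 3 is well defined. For a
large absolute integer constant $c$, set
\[
r=c\,m^2k^2D^\ell,\qquad b=\lceil c\,D^{2k}\eta^{-2}\ln r\rceil,\qquad n_0=mrb,\qquad
\sigma_t=\frac{\beta_t}{k\sqrt D}.
\]
Since $\ln r=O(k\log(mD))$, this $n_0$ is as claimed in Theorem~\ref{thm:tech}. We view a
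list $z=(z^{(1)},\dots,z^{(\ell)})$ of tensors of orders $1,\dots,\ell$ as a vector in
$\R^N$, where $N=\sum_{t\le\ell}D^t\le2D^\ell$.

\begin{mdframed}
\begin{algorithm}[Private Robust Moment Estimation]\label{alg:main}\mbox{}
\begin{description}
\item[Given:] A dataset $Y\subseteq\Q^D$ of size $n\ge n_0$.
\item[Output:] Tensors $\hat T^{(1)},\dots,\hat T^{(\ell)}$, or ``reject.''
\item[Operation:]\mbox{}
\begin{enumerate}
\item \textbf{Splitting:} Shuffle $Y$ uniformly. Cut the first $n_0$ points into $m$
groups, each made of $r$ blocks of $b$ points.
\item \textbf{Filtering:} Run the filter on each block with independent coins. From its
output on block $i$ of group $j$, form the vector and the block-diagonal matrix of
Kronecker powers
\[
\theta_{ji}=\big(T^{(t)}/\sigma_t\big)_{t\le\ell}\in\R^N,\qquad
\Gamma_{ji}=\bigoplus_{t\le\ell}\big(T^{(2)}\big)^{\otimes t}\succ0 .
\]
\item \textbf{Averaging:} Let
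$(\theta_j,\Gamma_j)=\frac1r\sum_i(\theta_{ji},\Gamma_{ji})$, and let $p_j$ be the
density of $\cN(\theta_j,\Gamma_j)$.
\item \textbf{Sampling:} Run the sampler on $p_1,\dots,p_m$. If it returns $z$, output
$\hat T^{(t)}=\sigma_tz^{(t)}$ for $t\le\ell$. Otherwise reject.
\end{enumerate}
\end{description}
\end{algorithm}
\end{mdframed}

\subsection{Privacy Analysis}

\begin{lemma}[Guarantees for the Sampler]\label{lem:sampler}
For all densities $p_1,\dots,p_m$:
\begin{enumerate}
\item[(a)] $\min_jp_j\le q\le\bar p$.
\item[(b)] The sampler is $(\eps,\delta)$-DP with respect to replacing one density.
\item[(c)] For every measurable set $G$, it outputs a point of $G$ with probability at
least $0.99\big(\int_Gp_1-\sum_j\dtv(p_1,p_j)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The term $s=0$ gives the lower bound. The inequality $\rho^s\le1-s/m$ holds at $s=0$
and, by \eqref{eq:m}, at $s=m-1$. By convexity it holds in between. At least $m-s$ of the
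values $p_j$ are at least $p_{(s)}$, so $\rho^sp_{(s)}\le(1-s/m)p_{(s)}\le\bar p$.

It follows that the sampler outputs $z$ with density $0.99\,q(z)$ and rejects with
probability $\pi=1-0.99\int q\ge0.01$.

(b) Use primes for the list with one density replaced. For $s<m-1$ we have
$p_{(s)}\le p'_{(s+1)}$, so $\rho^sp_{(s)}\le q'/\rho$. For $s=m-1$ we have
$\rho^sp_{(s)}\le\rho^{m-1}m\bar p\le\delta\bar p/2$. Hence
\begin{equation}\label{eq:shift}
q\le q'/\rho+\delta\bar p/2 .
\end{equation}
Integrating over a set of points gives the privacy inequality for that set with
parameters $(\eps,\delta/2)$. For rejection, use \eqref{eq:shift} with the two lists
exchanged. It gives $q'-q\le(1-\rho)q'+\delta\bar p'/2$, so
\[
\pi-\pi'\le(1-\rho)+\delta/2\le\eps/100+\delta/2\le\eps\pi'+\delta/2 .
\]
Thus $\pi\le e^\eps\pi'+\delta/2$. Adding the two bounds covers every event.

(c) Integrate $q\ge\min_jp_j\ge p_1-\sum_j\max\{p_1-p_j,0\}$ over $G$.
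\end{proof}

\subsection{Proof of Theorem~\ref{thm:tech}}

\begin{proof}
\emph{Privacy.}
Because of the shuffle, we may order two adjacent inputs so that they differ in one
position. Fix the permutation and the coins of each block. The two runs then differ in at
most one block, and hence in at most one density $p_j$. Apply
Lemma~\ref{lem:sampler}(b) and average over the fixed randomness.

\emph{Utility.}
Take $S_*=I$ as before. The change of coordinates respects Steps 2--4, since
$A^{\otimes t}S^{\otimes t}(A^{\otimes t})^\top=(ASA^\top)^{\otimes t}$ and all densities
acquire the same Jacobian factor. Let $\mathcal E$ be the event that the conclusion of
Lemma~\ref{lem:filter} holds for all $mr$ blocks. By a union bound,
$\Pr[\mathcal E]\ge1-mr(4k+5)r^{-c/32}\ge0.99$. Condition on $\mathcal E$.

Let $\theta_*=(T_*^{(t)}/\sigma_t)_{t\le\ell}$. By \eqref{eq:accurate} and
$40\beta_2\le0.4/k$, every pair $(\theta,\Gamma)=(\theta_{ji},\Gamma_{ji})$ satisfies
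\begin{equation}\label{eq:box}
\norm{\theta^{(t)}-\theta_*^{(t)}}\le40k\sqrt D\quad(t\le\ell),\qquad\quad
I/2\preceq\Gamma\preceq2I .
\end{equation}
These conditions are convex, so the averages $(\theta_j,\Gamma_j)$ satisfy them too. Let
$G$ be the set of $z$ with $\norm{z^{(t)}-\theta_*^{(t)}}\le50k\sqrt D$ for all
$t\le\ell$. Every $z\in G$ yields \eqref{eq:goal}, and Fact~\ref{fact:gauss}(b) gives
$\int_Gp_1\ge1-ke^{-4k^2D}\ge0.99$.

It remains to show that the densities are close. View each pair $(\theta,\Gamma)$ as one
Euclidean vector. By \eqref{eq:frob} and \eqref{eq:box}, its squared distance from
$(\theta_*,I)$ is at most $1600k^2N+N\le(60k)^2D^\ell$. Fix $j\ne1$ and let
\[
\Delta_i=(\theta_{ji},\Gamma_{ji})-(\theta_{1i},\Gamma_{1i}),
\qquad\text{so that}\qquad\norm{\Delta_i}_2\le120kD^{\ell/2}.
\]
Swap block $i$ of group $j$ with block $i$ of group $1$, together with their coins. This
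preserves the joint distribution of the blocks and the event $\mathcal E$. It negates
$\Delta_i$ and fixes every other $\Delta_{i'}$. Hence $\E\ip{\Delta_i,\Delta_{i'}}=0$ for
$i\ne i'$. By Fact~\ref{fact:gauss}(a),
\[
\E\,\dtv(p_1,p_j)\le\bigg(\E\Big\lVert\frac1r\sum_i\Delta_i\Big\rVert_2^2\bigg)^{1/2}
\le\frac{120kD^{\ell/2}}{\sqrt r}\le\frac{0.01}{m}.
\]
By Lemma~\ref{lem:sampler}(c), the sampler returns a point of $G$ with probability at
least $0.99\cdot0.98$ given $\mathcal E$. The overall probability is at least $0.95$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\begin{proof}
Let $D=d+1$ and $K^2=C(k+1)$, and define $\eta_0$ by $K^2\eta_0^{1-1/k}=1/(100k)$. Run
Algorithm~\ref{alg:main} on the points $(1,y)$ for $y\in Y$. Everything after that is
post-processing, so privacy follows from Theorem~\ref{thm:tech}.

\emph{The lifted distribution satisfies \eqref{eq:hyper}.}
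For $v=(v_0,u)$, write $\ip{(1,x),v}=a+w$ with $a=v_0+\ip{\mu_*,u}$ and
$w=\ip{x-\mu_*,u}$. Then $v^\top S_*v=a^2+u^\top\Sigma_*u$, so $S_*\succ0$. Let
$\kappa=\sqrt{C_0k}$. By H\"older's inequality and Fact~\ref{fact:sos}(c),
$(a+w)^{2k}\sos(1+\kappa)^{2k-1}(a^{2k}+\kappa^{1-2k}w^{2k})$. Taking expectations and
using Definition~\ref{def:subg},
\[
\E(a+w)^{2k}\sos(1+\kappa)^{2k-1}\big(a^{2k}+\kappa\,(u^\top\Sigma_*u)^k\big)
\sos(1+\kappa)^{2k}(v^\top S_*v)^k .
\]
Finally, $(1+\kappa)^2\le(C_0+1)(k+1)=K^2$.

\emph{Reading off the estimates.}
Symmetrize each $\hat T^{(t)}$, which does not affect \eqref{eq:goal}. Separate the added
coordinate by writing $\hat T^{(1)}=(h_1,f_1)$ and
$\hat T^{(2)}=\big(\begin{smallmatrix}h_2&f_2^\top\\ f_2&H\end{smallmatrix}\big)$. Output
\[
\hat\mu=\frac{f_1}{\max\{h_1,1/2\}},\qquad
\hat\Sigma=H-\frac{f_2f_2^\top}{\max\{h_2,1/2\}},
\]
and let $\hat M^{(t)}$ be the restriction of $\hat T^{(t)}$ to the original $d$
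coordinates. Suppose that \eqref{eq:goal} holds. Taking $v=(1,0)$ and using
$50\beta_1\le50\beta_2\le1/4$ shows that $h_1,h_2\ge3/4$.
\begin{itemize}
\item \textbf{Mean:} Taking $v=(-\ip{\mu_*,u},u)$ gives
$h_1|\ip{\hat\mu-\mu_*,u}|\le50\beta_1\sqrt{u^\top\Sigma_*u}$.
\item \textbf{Covariance:} For $v=(v_0,u)$ we have
$u^\top\hat\Sigma u=\min_{v_0}v^\top\hat T^{(2)}v$ and
$u^\top\Sigma_*u=\min_{v_0}v^\top S_*v$. So the bounds
$(1-50\beta_2)S_*\preceq\hat T^{(2)}\preceq(1+50\beta_2)S_*$ pass to $\Sigma_*$ and
$\hat\Sigma$.
\item \textbf{Moments:} Taking $v=(0,u)$ bounds the error by
$50\beta_t(\E\ip{x,u}^2)^{t/2}$. For even $t$, this is at most
$50\beta_t\ip{M_*^{(t)},u^{\otimes t}}$ by Jensen's inequality.
\end{itemize}
We have $K\le\sqrt{3Ck/2}$, and $K^t\le\sqrt e\,(Ck)^{t/2}$ for $t\le k$. So each
relative error is at most $0.9\,\alpha_t$. This leaves room for the rounding in
Appendix~\ref{app:bits}, which also bounds the running time.
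\end{proof}

\appendix

\section{Proofs of the Facts in Section~\ref{sec:prelim}}\label{app:facts}

\begin{proof}[Proof of Fact~\ref{fact:sos}]
(a) We have $g^k-f^k=(g-f)\sum_{i<k}g^if^{k-1-i}$.
(b) The left side is a quadratic form in $v^{\otimes k}$ whose symmetric matrix has
operator norm at most $\norm T_F$.
(c) Real linear factors occur to even powers and the other linear factors occur in
conjugate pairs. So the form equals $|P|^2$ for a complex form $P$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:holder}]
For unit vectors $v_i$, H\"older's inequality gives
$\E\,\mathbf 1_F\prod_{i\le t}|\ip{x,v_i}|
\le\gamma^{1-t/2k}\prod_{i\le t}(\E\ip{x,v_i}^{2k})^{1/2k}$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:hoeffding}]
Let $Z$ be the distance in question. Distinct centered draws have nonpositive expected
inner product, so $\E Z\le1/\sqrt b$. Given the earlier draws, the samples that follow
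two different values of the next draw can be coupled to differ in at most one element.
Without replacement, the coupling transposes the two values. So the Doob martingale of $Z$
has increments at most $2/b$, and Azuma's inequality gives
$\Pr[Z>1/\sqrt b+\gamma/2]\le e^{-b\gamma^2/32}$. This proves the claim if
$\gamma\ge2/\sqrt b$. Otherwise the claimed bound exceeds $1$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fact:gauss}]
(a) The two Kullback--Leibler divergences between the Gaussians add up to
\[
\tfrac12(\theta-\theta')^\top(\Gamma^{-1}+\Gamma'^{-1})(\theta-\theta')
+\tfrac12\norm{\Gamma^{-1/2}(\Gamma-\Gamma')\Gamma'^{-1/2}}_F^2
\le2\norm{\theta-\theta'}_2^2+2\norm{\Gamma-\Gamma'}_F^2 .
\]
By Pinsker's inequality their sum is at least $4\dtv^2$.

(b) Take a $1/(2t)$-net of the unit sphere with at most $(1+4t)^D\le e^{2tD}$ points.
Moving the $t$ arguments to the net one at a time shows that
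$\norm g\le2\max\ip{g,v_1\otimes\dots\otimes v_t}$, with the maximum over net points.
There are at most $e^{2k^2D}$ terms. Each has variance at most $2$, so it exceeds
$5k\sqrt D$ with probability at most $e^{-6k^2D}$.
\end{proof}

\section{Running Time and Numerical Accuracy}\label{app:bits}

We take the parameters to be rational. We also assume $\eps\le\ln(2/\delta)$, since
lowering a larger $\eps$ to about this value keeps $L=O(1)$. Below, $\poly$ means
$(Bn)^{O(1)}$. Note that $D^{2k}\le n$.

\paragraph{The filter}
We use the following form of the ellipsoid method~\cite{GLS88,dKV16}. Suppose the
feasible set of a rational semidefinite program lies, within its affine hull, between two
balls of radii $2^{-P}$ and $2^P$ about a given rational point. Then an exactly feasible
rational solution within $1$ of the optimum can be found in time polynomial in $P$ and
the input length.

Step 2 of the filter is a semidefinite program in the matrix of values of $\pE$ on
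products of two monomials of degree $k$. The rational matrix $S\succ0$ has eigenvalues in
$[2^{-\poly},2^{\poly}]$. So $\pE\norm v^{2k}\le2^{\poly}$ on the feasible set, which
bounds the trace. The moments of $\cN(0,I)$, scaled to meet the constraint, give a
rational feasible point of polynomial bit size. Its matrix is positive definite, and so
has least eigenvalue at least $2^{-\poly}$. Thus $P=\poly$. The points themselves are
only ever set to zero, so their bit size does not grow.

\paragraph{Rounding}
Let $\lambda=2^{-\poly(d)}\le1$ be the promised lower bound on the eigenvalues of
$\Sigma_*$, and let $h=\eta(\lambda/d)^k$. Round each entry of $\hat\mu$, $\hat\Sigma$
and $\hat M^{(t)}$ at random and without bias to a neighboring multiple of $h$, keeping
symmetric entries equal. The grid does not depend on the data, so this is
post-processing. It changes an estimate of order $t$ in direction $u$ by at most
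$hd^{t/2}\norm u^t\le\eta\,(u^\top\Sigma_*u)^{t/2}$. This fits in the slack of
$0.1\,\alpha_t$ left in Section~\ref{sec:mainproof}.

\paragraph{Sampling}
Run the exact algorithm with $\delta/2$ in place of $\delta$, and round as above. On
every input, the result can be simulated with fair coins in polynomial time, up to total
variation distance $\delta'=\delta e^{-\eps}/100$. To see this, note that
$\log(1/\delta')=O(B)$, and that the shuffle and the filters make polynomially many draws
with rational probabilities. The filter outputs are rational of polynomial bit size. So
$\norm{\theta_j}_2$, $\norm{\Gamma_j}$ and $\norm{\Gamma_j^{-1}}$ are at most
$2^{\poly}$, and so is $\norm z_2$ except with probability $\delta'/10$.

On a ball of this radius each $\ln p_j$ is $2^{\poly}$-Lipschitz. Hence so are $\ln q$,
$\ln\bar p$ and the acceptance probability. The probability of each rounding outcome is
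also $2^{\poly}$-Lipschitz in $z$, because the denominators in
Section~\ref{sec:mainproof} are at least $1/2$. It therefore suffices to generate $z$ and
evaluate these probabilities to polynomially many bits.

The simulation is private with parameters $\eps$ and
$\delta/2+(1+e^\eps)\delta'\le\delta$. It succeeds with probability at least
$0.95-\delta'\ge9/10$.

\end{document}
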